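# When Sparse Domain Transforms Let Tasks Share Labels: The Learning Curve of the Latent Probit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent probit model (LPM) of Han, Liao and Carin links classification tasks with different feature spaces through sparse transforms of a common Gaussian latent vector. We determine how much the tasks gain from one another when the transforms, their supports and the latent covariance are all unknown and no examples are paired. For random supports, the optimal cumulative log-loss regret is $(d/2+o(1))\ln n$, and we compute $d$ to first order in the latent dimension $k$. The answer is given by the maximizer of an explicit set function, which says for each latent feature which domains share its coefficient. When domain $m$ has about $\rho_m k$ zeros in every column, sharing is all or nothing. The domains with $\rho_m>1/2$ pool their labels completely if $\sum_m(2\rho_m-1)_+>1$. If this sum is below one, no domain gains to first order. In particular, domains that cannot identify their own latent features can identify them jointly.

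## 1. Introduction

Single-task learning (STL) of $M$ linear classifiers on $k$ latent features must estimate $Mk$ parameters. Multi-task learning (MTL) hopes to estimate only $k$. If the tasks have different feature spaces and no example is seen in two of them, the learner must first find out which directions in one domain correspond to which in another.

The LPM (Han et al., 2012) proposes that sparsity supplies this correspondence. Its authors argue that sparser domain transforms make tasks more closely related, and they support this with an error bound for a pooled estimator. That estimator is computed from the true transforms, so the correspondence is assumed. Whether sparsity reveals it, and how much sparsity is needed, was left open.

Related work falls into two groups. The first concerns a single domain. With correlated factors, identification by zero loadings classically uses about $k$ zeros per column (Reiersøl, 1950; Anderson & Rubin, 1956). Corresponding results for complete dictionary learning are in (Spielman et al., 2012; Cohen & Gillis, 2019). With independent Gaussian factors, (Abrahamsen & Rigollet, 2018) treats sparse random loadings, (Ng et al., 2023) treats supports that can be permuted to triangular form, and (Sturma et al., 2025) gives sufficient conditions for a known support. Statistical physics predicts that parameter counting gives the threshold in dictionary learning (Kabashima et al., 2016). The second group aligns unpaired domains by using distributional differences between latent components (Sturma et al., 2023; Timilsina et al., 2024), or by adding a paired example (Shrestha et al., 2026).

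In this paper we find the learning curve of the LPM itself. The result differs from this earlier work in three respects. First, the latent vector is Gaussian with unknown covariance and nothing is paired, so the features reveal the alignment only through zeros at unknown positions. Second, we cover the regime in which no domain is identifiable alone, and the regime in which only part of the model is identifiable at all. A count of all parameters does not give the answer there. Third, we obtain matching upper and lower bounds on the cost of predicting labels.

Three ideas are borrowed. The link between regret and dimension is due to Rissanen (1984); see also (Clarke & Barron, 1990). Computing a rank from symmetry and a sharp threshold comes from coding for the erasure channel (Kudekar et al., 2017; Kumar et al., 2016), and we extend it to several classes of coordinates. Our passage from local to global uniqueness is modeled on the theorem that vertex-redundant rigidity implies global rigidity (Tanigawa, 2015).

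## 2. The Latent Probit Model

We use the centered LPM. Examples are independent, and an example of task $m\in[M]$ is generated by

$$s\sim\mathcal N(0,\Sigma),\qquad x\sim\mathcal N(F_ms,\eta \mathrm I),\qquad y=\operatorname{sign}(w^Ts+e),\quad e\sim\mathcal N(0,1).$$

Here $F_m\in\mathbb R^{D_m\times k}$ and $\eta>0$ is known. The parameter $\theta=(F,\Sigma,w)$, with $F=(F_1,\dots,F_M)$ and $\Sigma\succ0$, is unknown. The law of task $m$ is equivalent to the pair

$$C_m=\mathbb E[xx^T]=F_m\Sigma F_m^T+\eta \mathrm I,\qquad g_m=\sqrt{\pi/2}\;\mathbb E[yx]=\frac{F_m\Sigma w}{\sqrt{1+w^T\Sigma w}}.$$

Indeed, $y$ given $x$ follows a probit model with coefficient vector

$$\beta_m=C_m^{-1}g_m\big/\sqrt{1-g_m^TC_m^{-1}g_m}.\tag{1}$$

The transforms are drawn from a spike-and-slab prior, in which sparsity may vary over both domains and latent features.

1. The $k$ latent features are divided into $L$ types. The fraction of type $t$ tends to $p_t>0$, and $D_m/k\to\alpha_m\in(1,\infty)$.
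2. Position $(m,i,j)$, meaning entry $(i,j)$ of $F_m$, is set to zero with probability $q_{mt}\in[0,1)$, where $t$ is the type of $j$. These choices are independent. Let $Z$ be the set of zeros and $S$ its complement.
3. Given $Z$, the free coordinates of $\theta$ have any joint Lebesgue density.

The numbers $M,L,p_t,\alpha_m,q_{mt}$ are fixed. A column of type $t$ in domain $m$ has about $\rho_{mt}k$ zeros, where

$$\rho_{mt}=\alpha_mq_{mt}.$$

We write "whp" for "with probability tending to one as $k\to\infty$".

**The learning problem.** Each task has $n$ examples, and a nonempty set $I\subseteq[M]$ of target tasks is given. The learner sees all feature vectors and the labels of the tasks outside $I$. It then assigns probabilities to the target labels one at a time, seeing each label after predicting it. If $Q$ is the product of these probabilities, its regret is

$$R_n(\theta)=\mathbb E_\theta\ln\frac{P_\theta(\text{target labels}\mid\text{features})}{Q(\text{target labels})}.$$

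The choice $I=[M]$ is MTL, and $I=\{m\}$ is transfer learning.

## 3. Theoretical Analysis of the LPM

An *assignment* $N=(N_1,\dots,N_L)$ selects a set of domains $N_t\subseteq[M]$ for each type. Define

$$V(N)=\sum_tp_t\sum_{m\in N_t}(\rho_{mt}-1)+\frac12\sum_{t,t'}p_tp_{t'}\big(|N_t\cap N_{t'}|-1\big)_+.\tag{2}$$

This counts equations minus unknowns, in units of $k^2$. The column space of $F_m$ is known from $C_m$, so a selected column has $k$ unknowns and satisfies about $\rho_{mt}k$ zero constraints. In addition, $F_m^T(C_m-\eta \mathrm I)^+F_m=\Sigma^{-1}$ is the same in every domain. A pair of columns selected in $c\ge1$ domains therefore satisfies $c-1$ further equations.

We assume that $V$ has a unique maximizer $N^*$. This only excludes finitely many hyperplanes of values $(\rho_{mt})$. Say that a feature of type $t$ is *anchored* in domain $m$ if $m\in N_t^*$. For $I\subseteq[M]$, put

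$$\kappa(I)=|I|-\sum_tp_t\big(|I\cap N_t^*|-1\big)_+.$$

The main result follows. All proofs are in the Appendix.

**Theorem 1.** *For each zero pattern $Z$ there is an integer $d_I=d_I(Z)$ with the following properties.*

*(a) One learner, which does not know $Z$, has $R_n(\theta)\le\frac{d_I}2\ln n+O(\ln\ln n)$ as $n\to\infty$, for almost every $\theta$.*

*(b) Consider any learner, even one that is told $Z$, every $C_m$, and the exact laws of the tasks outside $I$. For every $\gamma>0$, the prior probability given $Z$ that $R_n(\theta)<(\frac{d_I}2-\gamma)\ln n$ tends to zero as $n\to\infty$.*

*(c) As $k\to\infty$,*

$$d_I/k\longrightarrow\kappa([M])-\kappa([M]\setminus I)\quad\text{in probability}.\tag{3}$$

Parts (a) and (b) adapt standard arguments. The substance of the theorem is (c).

First, (3) says that the coefficient of a latent feature is paid for once by all the domains in which it is anchored, and once more by each other domain. For MTL the effective number of parameters is about $k\,\kappa([M])$, which ranges from $k$ under full pooling to $Mk$ under STL.

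Second, for transfer to domain $m$, the fraction of parameters saved is the fraction of features anchored both in $m$ and in some other domain. By (b), unlimited source data cannot increase this fraction.

Third, the Laplace prior of (Han et al., 2012) has no exact zeros. Then $\rho_{mt}=0$, nothing is anchored, and the leading term of the regret is that of STL up to a factor $1-o(1)$.

When there is a single type, $V(N)=\frac12\big(\sum_{m\in N}(2\rho_m-1)-1\big)$ for $N\ne\emptyset$, and $V(\emptyset)=0$. This gives a dichotomy.

**Corollary 1.** *Let $L=1$. Suppose that no $\rho_m$ equals $1/2$ and that $\sigma=\sum_m(2\rho_m-1)_+\ne1$.*

*(i) If $\sigma<1$, then $d_I/k\to|I|$ for every $I$.*

*(ii) If $\sigma>1$, the anchored domains are those with $\rho_m>1/2$. Together they cost $(1+o(1))k$ parameters, and each other domain costs a further $(1+o(1))k$.*

Thus each domain spends $k/2$ zeros per column on its own rotation. The surpluses of the domains add up to pay for the shared covariance.

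## 4. Parameter Estimation

**The learner of Theorem 1(a).** Let $\Theta(\theta)$ consist of all the $C_m$ and of $g_m$ for $m\notin I$. Let $\widehat\Theta$ be the corresponding sample moments, and put $r_n=n^{-1/2}\ln n$. Give positive weights summing to $1/2$ to the countably many pairs consisting of a zero pattern and a compact rational box in its parameter space. For each pair, average the label distributions $P_{\theta'}$ uniformly over

$$\{\theta'\text{ in the box}:\ \|\Theta(\theta')-\widehat\Theta\|\le2r_n\},\tag{4}$$

using fair coin flips if this set has volume zero. The learner $Q$ is the weighted sum of these averages, with the remaining weight $1/2$ on fair coin flips.

**The fully anchored case.** Here the unlabeled distributions determine the transforms, and there is a bound for every number of labels. A *monomial* matrix is a permutation matrix times an invertible diagonal matrix.

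**Theorem 2.** *Suppose $N_t^*=[M]$ for all $t$. Then whp the following holds for almost every $(F,\Sigma)$. If $(F',\Sigma')$ has the same dimensions, produces the same $C_1,\dots,C_M$, and $F'$ has at most $|S|$ nonzero entries, then*

$$F_m'=\pm F_mP\quad(m\in[M]),\qquad\Sigma'=P^{-1}\Sigma P^{-T}\tag{5}$$

*for one monomial matrix $P$. A learner that knows $C_1,\dots,C_M$ can predict $n_{\rm tot}$ labels, divided among the tasks in any fixed way, with regret at most*

$$\tfrac k2\ln(1+n_{\rm tot})+\tfrac12w^T\Sigma w+(M-1)\ln2.\tag{6}$$

*If it also knows the law of one task, it can predict any number of labels of another task with total regret at most $\ln2$.*

In case (ii) of Corollary 1, Theorem 2 applies to the anchored domains after the others are discarded. Each anchored domain then has only one bit of its own to learn.

## 5. Examples

### 5.1. Equally Sparse Domains

If all $\rho_{mt}$ equal $\rho$, the threshold for anchoring is

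$$\rho=\frac{M+1}{2M}.$$

For $M=1$ this is the classical requirement of about $k$ zeros per column. With $D_m=2k$, one domain needs more than $50\%$ of its entries to vanish. Two domains need more than $37.5\%$ each, and the requirement falls to $25\%$ as domains are added.

### 5.2. Unevenly Sparse Domains

Take two domains and two types with $p_1=p_2=1/2$. Maximizing (2) gives the following.

| $(\rho_{11},\rho_{12})$ | $(\rho_{21},\rho_{22})$ | Types anchored in both | $\lim d_{[2]}/k$ |
|---|---|---|---|
| (0.7, 0.7) | (0.7, 0.7) | none | 2 |
| (0.9, 0.2) | (0.9, 0.2) | the first | 3/2 |
| (0.9, 0.2) | (0.2, 0.9) | none | 2 |
| (0.9, 0.7) | (0.9, 0.7) | both | 1 |

The second row has fewer zeros than the first, yet shares more. In the second and third rows each transform has the same distribution up to the order of its columns. So no measure of the sparsity of the separate transforms can determine relatedness: the domains must be sparse on the same latent features. In the last row, anchoring the first type makes it possible to anchor the second.

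## 6. Conclusions

Sparsity can align heterogeneous domains, and (2) and (3) say how much sharing it produces. The results are information-theoretic, and we do not give an efficient learner. Theorem 1 concerns the leading term as $n\to\infty$ and then $k\to\infty$. Domains with $\alpha_m\le1$ and the boundaries between phases are not covered.

## Appendix

The maps below are real analytic on connected domains. Their ranks therefore equal their maximal, or *generic*, values almost everywhere, and the rank at any one point bounds the generic rank from below. We also use Hall's theorem in the following form. A matrix whose nonzero entries are algebraically independent has full column rank if every set of $h$ columns has nonzero entries in at least $h$ rows.

Write $C=(C_m)_{m\in[M]}$ and $g_I=(g_m)_{m\in I}$. Let $\delta(I)$ be the generic Jacobian rank of $\theta\mapsto(C,g_I)$ minus that of $\theta\mapsto C$, with $F$ supported on $S$. Define

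$$d_I=\delta([M])-\delta([M]\setminus I).$$

### A. Proof of Theorem 1(a) and (b)

Let $a$ be the generic rank of $\Theta$, and let $d=d_I$. Near almost every $\theta$, the constant rank theorem gives coordinates $(u,v,v')$ with these properties. The vector $u$ consists of $a$ components of $\Theta$, and $v$ consists of $d$ components of $g_I$. Moreover, $\Theta$ is a smooth function of $u$, and $(C,g_{[M]})$ is a smooth function of $(u,v)$.

*(a)* Fix a small rational box inside such a chart, with $\theta$ in its interior. By Bernstein's inequality, the event $\mathcal E=\{\|\widehat\Theta-\Theta(\theta)\|\le r_n\}$ fails with probability $e^{-\Omega(\ln^2n)}$. Since $Q\ge2^{-Mn-1}$, its complement contributes at most $o(1)$ to the regret.

On $\mathcal E$, the set (4) has volume $O(r_n^a)$. It contains the set $G$ of points of the box at which $(C,g_{[M]})$ is within $n^{-1/2}$ of its true value. The volume of $G$ is $\Omega(n^{-(a+d)/2})$. By Jensen's inequality, on $\mathcal E$,

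$$\ln\frac{P_\theta}Q\le\frac d2\ln n+a\ln\ln n+O(1)+\frac1{\operatorname{vol}G}\int_G\ln\frac{P_\theta}{P_{\theta'}}\,d\theta'.$$

The divergence between probit labels with linear predictors $z$ and $z'$ is at most $(z-z')^2/2$, by data processing. The event $\mathcal E$ does not involve the target labels. Hence, by (1), the last term contributes $O(1)$ to the expectation.

*(b)* Work in a relatively compact coordinate box. Let $\hat v$ be the sample-moment estimate of $v$, and let $\mathcal A_v=\{\|\hat v-v\|\le r_n\}$. Then $P_\theta(\mathcal A_v)\to1$ uniformly on the box.

Let $Q_u$ be the law of all the data when the target labels are drawn from the learner's predictions. It depends on $\theta$ only through $u$. By Fubini's theorem, $\int Q_u(\mathcal A_v)\,dv\le(2r_n)^d$. Thus $Q_u(\mathcal A_v)\le n^{-d/2+\gamma/2}$ outside a set of parameters of volume $o(1)$. Data processing gives

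$$R_n(\theta)\ge P_\theta(\mathcal A_v)\ln\frac1{Q_u(\mathcal A_v)}-\ln2.$$

Countably many boxes cover almost every $\theta$, and the prior has a density. This proves (b). □

Since $\delta(\emptyset)=\kappa(\emptyset)=0$, part (c) reduces to showing that $\delta(I)/k\to\kappa(I)$ for nonempty $I$. Fix such an $I$ and some $m_0\in I$.

### B. Linearization

Give each position $e$ an independent uniform mark $\xi_e\in[0,1]$, and write $q_e$ for its zero probability. Set

$$Z^\tau=\{e:\xi_e<\tau q_e\},\qquad Z=Z^1,\qquad S_0=\{e:\xi_e>1-\varepsilon\}.$$

Choose $\varepsilon>0$ so small that $S_0\subseteq S$ and $(1-\varepsilon)\alpha_m>1$ for all $m$. Chernoff and union bounds give two properties whp.

**(R1)** For each fixed $\gamma>0$, every submatrix of a domain with at least $\gamma k$ rows and $\gamma k$ columns meets $S_0$.

**(R2)** For all $m$ and $j\ne l$, consider the rows $i$ with $(m,i,j)\in Z$, and the rows with $(m,i,j)\notin S_0$. The sizes of these two sets are within $o(k)$ of their means. So are the numbers of their rows with $(m,i,l)\in S_0$.

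In particular, by Hall's theorem, generic $F_m$ have full column rank. Define

$$\mathfrak a=\{B=(B_1,\dots,B_M)\in(\mathbb R^{k\times k})^M:\ B_m+B_m^T\text{ does not depend on }m\}.$$

A variation $(X,\dot\Sigma)$ of $(F,\Sigma)$ preserves $C$ to first order if and only if

$$X_m\Sigma F_m^T+F_m\Sigma X_m^T+F_m\dot\Sigma F_m^T=0\quad\text{for all }m.$$

Projecting onto the orthogonal complement of the column space of $F_m$ shows that the columns of $X_m$ lie in that space. The solutions are therefore

$$X_m=F_m\Sigma B_m,\qquad\dot\Sigma=-\Sigma(B_m+B_m^T)\Sigma,\qquad B\in\mathfrak a.\tag{7}$$

Each position $e=(m,i,j)$ defines a functional $\lambda_e(B)=(F_m\Sigma B_m)_{ij}$ on $\mathfrak a$. The *rank* of a set of positions means the rank of its functionals. The variation (7) respects the zeros exactly when $B$ lies in $K=\bigcap_{e\in Z}\ker\lambda_e$.

If $w$ also varies, by $\dot w$, then $F_m\Sigma w$ varies by $F_m\Sigma(\dot w-B_m^T\Sigma w)$. The common normalization of the $g_m$ changes a rank by at most one. Hence, up to an error of at most one, $\delta(I)$ is the rank of

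$$K\times\mathbb R^k\ni(B,\dot w)\longmapsto(\dot w-B_m^T\Sigma w)_{m\in I}.\tag{8}$$

We identify an assignment $N$ with the columns it selects, and with the positions in those columns. Let $\mathfrak a_N$ be the projection of $\mathfrak a$ onto the selected columns. The functionals of positions in $N$ factor through $\mathfrak a_N$.

For $l\ne j$ of types $t',t$, the coordinates $B_m[l,j]$ and $B_m[j,l]$, $m\in[M]$, are constrained only among themselves. The selected ones have rank

$$|N_t|+|N_{t'}|-(|N_t\cap N_{t'}|-1)_+.\tag{9}$$

Put

$$z(N)=\sum_tp_t\sum_{m\in N_t}\rho_{mt},\qquad \bar z=\sum_{m,t}p_t\rho_{mt},\qquad r(N)=z(N)-V(N).$$

Summing (9) over unordered pairs gives $\dim\mathfrak a_N=(r(N)+o(1))k^2$. Consequently, whp, for every $(F,\Sigma)$,

$$\operatorname{rank}Z\le\dim\mathfrak a_{N^*}+|Z\setminus N^*|=(\bar z-V(N^*)+o(1))k^2.\tag{10}$$

### C. The Rank of a Random Set of Zeros

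We use the following influence inequality (Bourgain et al., 1992; Talagrand, 1994; see Grimmett, 2010, Section 4.5). Suppose an increasing event of independent bits has probability $h\in(0,1)$, and bit $f$ is pivotal with probability $\iota_f$. Then, for an absolute constant $c_0>0$,

$$\sum_f\iota_f\ge c_0\,h(1-h)\ln\frac1{2\max_f\iota_f}.\tag{11}$$

**Lemma 1.** *Consider a sequence of matroids whose ground sets $E$ are partitioned into a fixed number of classes $E_c$. Suppose the classes are the orbits of a group of automorphisms. Suppose also that the orbit of $f$ under the stabilizer of $e$ has size tending to infinity, uniformly over $e\ne f$. Let $\mathcal Z$ contain each element of $E_c$ independently with fixed probability $q_c\in(0,1)$. Then, with $E_T=\bigcup_{c\in T}E_c$,*

$$\mathbb E\operatorname{rank}\mathcal Z\ge\min_T\Big\{\operatorname{rank}E_T+\sum_{c\notin T}q_c|E_c|\Big\}-o(|E|).$$

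*Proof.* Let $\mathcal Z_\tau$ use the probabilities $\tau q_c$. Let $h_c(\tau)$ be the probability that $e\in E_c$ is spanned by $\mathcal Z_\tau\setminus\{e\}$. It does not depend on the choice of $e$. Fix $\gamma\in(0,1)$ and consider $\tau\in[1-\gamma,1]$.

For this event, Bessel's inequality gives $\sum_f\tau q_f(1-\tau q_f)\iota_f^2\le1$. Influences are constant on orbits of the stabilizer of $e$, so $\max_f\iota_f\to0$ uniformly. Russo's formula and (11) give $h_c'\ge\Lambda h_c(1-h_c)$ with $\Lambda\to\infty$. Thus $h_c$ lies between $1/\Lambda$ and $1-1/\Lambda$ only on an interval of length $o(1)$.

There is therefore an interval $[\tau_0,\tau_1]\subseteq[1-\gamma,1]$, of length bounded below, and a set $T$ of classes with the following property. Throughout the interval, $h_c=1-o(1)$ for $c\in T$ and $h_c=o(1)$ for $c\notin T$. Put

$$\phi(\tau)=\mathbb E\operatorname{rank}\mathcal Z_\tau,\qquad \phi_T(\tau)=\mathbb E\operatorname{rank}(\mathcal Z_\tau\cup E_T),\qquad\mu=\sum_{c\notin T}q_c|E_c|.$$

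On the interval,

$$\phi'=\sum_cq_c|E_c|(1-h_c)=\mu+o(|E|),\qquad0\le \phi_T-\phi\le\sum_{c\in T}|E_c|(1-h_c)=o(|E|).$$

So the chord of $\phi_T$ over $[\tau_0,\tau_1]$ has slope $\mu+o(|E|)$. The function $\phi_T$ is concave on $[0,1]$, because its derivative is a weighted sum of probabilities of not being spanned. Hence $\phi_T(\tau_0)\ge\operatorname{rank}E_T+\tau_0\mu-o(|E|)$. Finally, $\phi(1)\ge \phi(\tau_0)\ge \phi_T(\tau_0)-o(|E|)$, and $\gamma$ is arbitrary. □

An error of $o(k^2)$ is too large to detect the effect of one classifier, which is of order $k$. We therefore test with linearly many classifiers at once. For $W\in\mathbb R^{k\times\lfloor\omega k\rfloor}$, let $\mathcal W$ be the set of functionals on $\mathfrak a$ given by the entries of $W^T\Sigma(B_m-B_{m_0})$, $m\in I$.

**Lemma 2.** *Fix $\tau<1$ sufficiently close to one, and $\omega>0$ sufficiently small. For every $\zeta>0$, the following hold whp at $\Sigma=\mathrm I$, for generic $W$ and generic $F$ supported on $S_0$:*

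$$\operatorname{rank}(Z^\tau\cap N^*)\ge(r(N^*)-\zeta)k^2,\tag{12}$$

$$\operatorname{rank}(Z\cup\mathcal W)\ge\big(\bar z-V(N^*)+\omega(\kappa(I)-1)-ML\omega^2-\zeta\big)k^2.\tag{13}$$

*Proof.* It suffices to exhibit one choice of $F$ and $W$. Fix a large integer $b$, and put $b_t=\lfloor p_tb\rfloor$ and $a_m=\lfloor\alpha_mb\rfloor$.

*Tiling.* Take $\lfloor k/(b+1)\rfloor$ disjoint blocks of columns, each with $b_t$ columns of type $t$. For each block and each $m$, find $a_m$ unused rows whose entries in that block all lie in $S_0$. Call the resulting submatrix a tile. Linearly many rows remain unused throughout, and each candidate succeeds independently with probability at least $\varepsilon^b$. So whp every tile is found after inspecting at most $\sqrt k$ rows, in the columns of its block only.

Only $O(k^{3/2})$ marks are inspected. Resampling them in the definitions of $Z$ and $Z^\tau$ changes ranks by $o(k^2)$. We may thus treat these sets as independent of the tiling.

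Let $F$ vanish outside the tiles. Give each block $\lfloor\omega b\rfloor$ columns of $W$ supported on it, and let any other columns of $W$ vanish. Take all remaining entries algebraically independent.

*Pairs of blocks.* For distinct blocks $J,J'$, put $P_m=B_m[J,J']$ and $P'_m=B_m[J',J]$. Their only constraint is that $P_m+P_m'^T$ does not depend on $m$. Consider the functionals whose row of $F$, or column of $W$, belongs to one of the two blocks and whose column of $B$ lies in the other. They involve only $(P_m,P'_m)_m$. Ranks therefore add over unordered pairs of blocks, and the summands are independent, identically distributed and bounded. By the law of large numbers, it suffices to prove the bounds for the expected rank of one pair, with $2b^2$ in place of $k^2$, as $b\to\infty$.

The positions of one pair form a matroid with classes $(m,t)$ of size $2a_mb_t$. For (12), keep only the classes in $N^*$. For (13), contract the functionals of $\mathcal W$ that belong to the pair. Discard classes with $q_{mt}=0$.

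By algebraic independence, the matroid is invariant under permuting the rows of a tile, permuting columns of one type in a block, and exchanging the blocks. These operations are transitive on each class. The stabilizer orbits in Lemma 1 have size at least $\min_{m,t}\min(a_m,b_t)-1$. So Lemma 1 applies.

Each tile has full column rank. By (9), all positions in the classes of an assignment $N$ have rank $(r(N)+o(1))2b^2$ before contraction. The expected number of zeros among them is $(z(N)+o(1))2b^2$.

*Proof of (12).* Lemma 1 gives the normalized lower bound

$$\min_{N\subseteq N^*}\{r(N)+\tau(z(N^*)-z(N))\}.$$

At $\tau=1$ the expression is $z(N^*)-V(N)$, whose unique minimizer is $N^*$. The same holds for $\tau$ near one, and the minimum is $r(N^*)$.

*Proof of (13).* Undoing the contraction, Lemma 1 gives the normalized lower bound

$$\min_N\{\bar z-V(N)+\nu(N)\}-o(1).$$

Here $2b^2\nu(N)\ge0$ is the rank that $\mathcal W$ adds to all positions of the pair in $N$. If $\omega$ is small, then $V(N^*)-V(N)\ge M\omega$ for every $N\ne N^*$. Those terms already satisfy (13).

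For $N^*$, restrict to the following subspace. Let $P_m'=-P_m^T$, and let $P_m$ be block diagonal by type. Its $(t,t)$ block is zero if $m\in N_t^*$ and arbitrary otherwise. All positions in $N^*$ annihilate this subspace. The $(t,t)$ blocks of the differences $P_m-P_{m_0}$, $m\in I$, are parameterized by

$$c_t=|I|-1-(|I\cap N_t^*|-1)_+$$

free $b_t\times b_t$ matrices.

On each such matrix $U$, the functionals of $\mathcal W$ compute $W_t^TU$ and $UW_t'$. Here $W_t$ and $W_t'$ are generic matrices of size $b_t\times\lfloor\omega b\rfloor$. For $\omega<p_t$, this map has rank $b_t^2-(b_t-\lfloor\omega b\rfloor)^2$. Therefore

$$\nu(N^*)\ge\sum_tc_t(p_t\omega-\omega^2/2)-o(1).$$

Since $\sum_tp_tc_t=\kappa(I)-1$, this proves (13). □

### D. Anchored Columns Cannot Move

We now remove the error in (12) completely.

**Lemma 3.** *Whp, the following holds for generic $(F,\Sigma)$. Let $Z'$ be obtained from $Z$ by deleting the positions in any one row of any one domain. If $B\in\mathfrak a$ and $\lambda_e(B)=0$ for all $e\in Z'$, then there are scalars $\Delta_j$ such that $\Sigma B_me_j=\Delta_je_j$ whenever $j$ is anchored in $m$.*

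*Proof.* Write $N=N^*$, and assume it is not empty.

*Step 1: a consequence of maximality.* For every type $t$ and nonempty $Y\subseteq N_t$,

$$\sum_{m\in Y}\rho_{mt}>\sum_{t'}p_{t'}\Big(|Y\setminus N_{t'}|+\mathbf 1\{\emptyset\ne N_t\cap N_{t'}\subseteq Y\}\Big).\tag{14}$$

To see this, let $\chi$ be the left side minus the right side. Observe that

$$(|N_t\cap N_{t'}|-1)_+-(|(N_t\setminus Y)\cap N_{t'}|-1)_+=|Y\cap N_{t'}|-\mathbf 1\{\emptyset\ne N_t\cap N_{t'}\subseteq Y\}.$$

Expanding (2), removing $Y$ from $N_t$ lowers $V$ by

$$p_t\chi-\tfrac12p_t^2\big[(|N_t|-1)_+-(|N_t\setminus Y|-1)_+\big].$$

This amount is positive and the bracket is nonnegative, so $\chi>0$. In particular, $q_{mt}>0$ whenever $m\in N_t$.

In Steps 2–4, take $\Sigma=\mathrm I$ and $F=F^0$, where $F^0$ has algebraically independent entries on $S_0$ and vanishes elsewhere.

*Step 2: a moving column changes many entries.* There is $\gamma_0>0$ with the following property. If $v\notin\mathbb Re_j$, then $F_m^0v$ has more than $\gamma_0k$ nonzero entries among the rows $i$ with $(m,i,j)\notin S_0$.

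Indeed, column $j$ of $F_m^0$ vanishes on these rows. Delete any set of at most $\gamma_0k$ of them. By (R2) and the choice of $\varepsilon$, for small $\gamma_0$ at least $(1+\gamma_0)k$ rows remain, and each column other than $j$ has at least $\gamma_0k$ nonzero entries in them. This gives Hall's condition for sets of at most $\gamma_0k$ columns, and (R1) gives it for larger sets. So the columns other than $j$ are independent on the remaining rows.

*Step 3: few columns move.* Fix $\tau$ as in Lemma 2, and condition on $S_0$ and $Z^\tau$. Positions in $N$ outside these two sets belong to $Z$ independently, each with probability at least a constant $\pi_0>0$.

Fix the deleted row and $\zeta>0$. By (12), the positions of $Z^\tau\cap N$ outside that row have a common kernel in $\mathfrak a_N$ of dimension at most $2\zeta k^2$. Now examine, one at a time, the positions of $N$ outside $S_0$, $Z^\tau$ and the deleted row. Impose $\lambda_e=0$ whenever $e\in Z$. Call $e$ *active* if $\lambda_e$ is nonzero on the current kernel when $e$ is reached.

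Each active position lowers the dimension with conditional probability at least $\pi_0$. Hence there are at most $4\zeta k^2/\pi_0$ active positions, except with probability $e^{-\Omega(k^2)}$. A union bound covers all choices of the deleted row.

Let $K'\subseteq\mathfrak a_N$ be the final kernel, which is that of $Z'\cap N$. Outside $S_0$ and the deleted row, only active positions of $N$ can be nonzero on $K'$. Let $J$ be the set of $j$ for which $B_me_j\notin\mathbb Re_j$ for some $B\in K'$ and some $m$ in which $j$ is anchored. By Step 2,

$$|J|(\gamma_0k-1)\le4\zeta k^2/\pi_0.$$

Since $\zeta$ is arbitrary, $|J|=o(k)$ whp, uniformly in the deleted row.

*Step 4: no column moves.* Suppose $j\in J$ has type $t$, and let $B\in K'$. Regard $B_m[l,j]$, for $m\in N_t$ and $l\ne j$, as unknowns. If $l\notin J$ has type $t'$ and $m\in N_t\cap N_{t'}$, then $B_m[j,l]=0$. So $B_m[l,j]=(B_m+B_m^T)[l,j]$ has the same value for all these $m$. Merge these into one unknown, *attached* to the domains in $N_t\cap N_{t'}$. Every other unknown is attached to its own domain only.

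The unknowns satisfy

$$\sum_{l\ne j}F_m^0[i,l]\,B_m[l,j]=0\qquad\text{for }m\in N_t,\ (m,i,j)\in Z'.\tag{15}$$

The nonzero coefficients are distinct entries of $F^0$. We check Hall's condition for a nonempty set $\mathcal U$ of unknowns. Fix a small $\gamma>0$, and let $Y$ be the set of domains to which at least $\gamma k$ members of $\mathcal U$ are attached.

If $Y=\emptyset$, then $|\mathcal U|<M\gamma k$. By (R2), for small $\gamma$ a single unknown already occurs in more equations than this.

If $Y\ne\emptyset$, then by (R1) and (R2) the members of $\mathcal U$ occur in at least $(\sum_{m\in Y}\rho_{mt}-M\gamma-o(1))k$ equations. At most $M\gamma k$ members are attached to a domain outside $Y$, and $o(k)$ have $l\in J$. The number of the others is at most $k$ times the right side of (14), plus $o(k)$. For small $\gamma$, (14) gives Hall's condition.

Thus (15) has only the zero solution, contradicting $j\in J$. So $J=\emptyset$.

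*Step 5: generic parameters.* The entry $B_m[j,j]$ does not depend on $m$. Hence $\dim K'\le k^*$, where $k^*$ is the number of features anchored in at least one domain. The space $\mathfrak a_N$ is fixed and the functionals are polynomial in $(F,\Sigma)$, so the same bound holds at generic $(F,\Sigma)$. There, the choices $B_1=\dots=B_M=\Sigma^{-1}\Delta$, with $\Delta$ diagonal, already project to a $k^*$-dimensional space of solutions. So there are no others. □

### E. Proof of Theorem 1(c)

*Upper bound.* Let $B\in K$. By Lemma 3, coordinate $j$ of $\dot w-B_m^T\Sigma w$ equals $\dot w_j-\Delta_jw_j$ in every domain in which $j$ is anchored. Hence (8) has rank at most $(\kappa(I)+o(1))k$.

*Lower bound.* The rank of (8) equals $k$ plus the rank on $K$ of $B\mapsto(w^T\Sigma(B_m-B_{m_0}))_{m\in I}$. So, at generic $(F,\Sigma,W)$, each column of $W$ adds at most $\delta(I)-k+1$ to the rank of $Z$. The bound (13) persists at generic $(F,\Sigma,W)$. Take $\zeta=\omega^2$ and subtract (10). Whp,

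$$\lfloor\omega k\rfloor\,(\delta(I)-k+1)\ge\big(\omega(\kappa(I)-1)-(ML+1)\omega^2-o(1)\big)k^2.$$

Thus $\delta(I)/k\ge\kappa(I)-(ML+1)\omega-o(1)$, and $\omega$ is arbitrarily small. □

### F. Proof of Theorem 2

*Uniqueness.* Suppose (5) fails on a set of positive measure. There are finitely many supports and all the conditions are semialgebraic. By semialgebraic choice and generic smoothness (Bochnak et al., 1998), there is a support $S'$ with $|S'|\le|S|$, and a smooth map $(F,\Sigma)\mapsto(F',\Sigma')$ on an open set, with these properties: it preserves $C$, $F'$ is supported on $S'$, and (5) fails at every point.

Fix a generic point of this open set. Equality of the covariances gives invertible matrices $O_m$ with

$$F_m'=F_mO_m,\qquad\Sigma=O_m\Sigma'O_m^T.$$

Let $\mathcal T$ and $\mathcal T'$ be the images of the differential of $C$ at the two points, with supports $S$ and $S'$ respectively. The chain rule gives $\mathcal T\subseteq\mathcal T'$. By Lemma 3,

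$$\dim\mathcal T=|S|+\tbinom{k+1}2-k.$$

Rescaling the latent features preserves $C$, so $\dim\mathcal T'\le|S'|+\binom{k+1}2-k$. It follows that $|S'|=|S|$ and $\mathcal T=\mathcal T'$.

Let $(m,i,j)\in S'$. Varying this entry of $F'$ has the same first-order effect on $C$ as varying $F$ by $X^\circ$, where $X_m^\circ=e_ie_j^TO_m^{-1}$ and the other components vanish. Since $\mathcal T=\mathcal T'$, some $(X,\dot\Sigma)$ with $X$ supported on $S$ has that effect too. Then $(X-X^\circ,\dot\Sigma)$ has the form (7), and $X-X^\circ$ vanishes on $Z$ outside row $(m,i)$. By Lemma 3, $X-X^\circ=(F_l\Delta)_{l\in[M]}$ with $\Delta$ diagonal. Hence $X^\circ$ is supported on $S$.

Let $\mathcal L_{mi}$ and $\mathcal L'_{mi}$ be the coordinate subspaces of row vectors allowed by $S$ and $S'$ in row $(m,i)$. We have shown $\mathcal L'_{mi}O_m^{-1}\subseteq\mathcal L_{mi}$. As $|S'|=|S|$, equality holds in every row.

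By (R2), for all $m$ and $j\ne l$, some row has $(m,i,j)\in S$ and $(m,i,l)\in Z$. So, for each $m$, every coordinate axis is an intersection of spaces $\mathcal L_{mi}$. Its image under $O_m$ is a one-dimensional intersection of coordinate subspaces. Therefore $O_m$ is monomial.

The monomial matrix $O_mO_1^{-1}$ preserves $\Sigma$ under congruence. For generic $\Sigma$ and $k\ge3$, the absolute correlations are nonzero and distinct, and this forces $O_mO_1^{-1}=\pm \mathrm I$. Thus (5) holds, a contradiction.

*Regret.* The learner computes a sparsest $(F',\Sigma')$. By (5), the true laws are obtained from this pair, a vector $w'$ with $w'^T\Sigma'w'=w^T\Sigma w$, and $M-1$ signs. Use the Bayes mixture with uniform signs and prior $\Pi=\mathcal N(0,\Sigma'^{-1})$.

By data processing, predicting with $v$ instead of $w'$ costs at most $\frac12(v-w')^T\Sigma'(v-w')$ per label. Put $\Pi'=\mathcal N(w',\Sigma'^{-1}/(1+n_{\rm tot}))$. Jensen's inequality bounds the regret by

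$$(M-1)\ln2+\mathrm{KL}(\Pi'\|\Pi)+\frac{k\,n_{\rm tot}}{2(1+n_{\rm tot})},$$

which equals (6).

Finally, one $g_m$ determines $w'$ up to sign, because $F_m'\Sigma'$ is injective. Each other task then has at most two possible laws, and their equal mixture has regret at most $\ln2$. □
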